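\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Solve}{Solve}

\begin{document}
\title{\Large\bf The Communication Cost of Imperfect Information\\
in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ agents that minimize an average of private convex objectives
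subject to private convex constraints. The objectives depend on a parameter
in $\Real^p$ that must be learned from a strongly convex stochastic problem.
Kannan, Nedi\'c and Shanbhag proved convergence of a method in which the
agents exchange only decisions, and left the rate open. We determine the
best possible rate as a function of communication. Suppose that the
gradients have H\"older smoothness $s\ge1$ in the parameter, and that each
agent draws $k$ stochastic gradients and receives $B$ bits, where $B$
exceeds an overhead independent of $p$. On a complete network, under mild
conditions on $k$ and $p$, the minimax error is of order
$1/(mk)+2^{-\Theta(B/p)}/k^s$ for strongly convex problems, and of order its
square root for merely convex ones. For $B\le p$ this rate is attained on
every sequence of connected graphs by exchanging decisions alone. Hence up
to $k^{s-1}$ agents obtain a linear speedup without ever sharing their
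parameter estimates. In larger networks a linear speedup costs order
$p\log(m/k^{s-1})$ bits per agent. The lower bound covers all interactive
randomized schemes, even when the decision is a scalar and every objective
is known to all agents.
\end{abstract}

\section{Introduction}
Networked systems often make a few decisions on the basis of a model with
many unknown parameters. Each agent collects data on these parameters, so a
network of $m$ agents holds $m$ times as much data as any of its members.
The direct way to use all of it is to exchange parameter estimates, but
these may be far longer than the decision that they serve. It is therefore
natural to ask how much of the model the agents must communicate in order to
decide as well as a central planner.

Nedi\'c, Ozdaglar and Parrilo~\cite{NOP} introduced projected consensus
methods for agents with different constraint sets. Jiang and
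Shanbhag~\cite{JS} studied centralized stochastic optimization with a
parameter that is learned along the way. Kannan, Nedi\'c and
Shanbhag~\cite{KNS} combined the two settings. In their method each agent
learns the parameter alone, and only decisions cross the time-varying
network. They proved almost sure convergence and asked whether the $O(1/k)$
rate of correctly specified problems can be obtained. Yang and
Lei~\cite{YL} later proved a rate with leading term $1/(mk)$ for smooth,
strongly convex, unconstrained problems on a static graph. They allow
agent-specific learning problems, and their agents transmit a full parameter
vector at every iteration.

Communication costs have been studied for deterministic convex
optimization~\cite{TL} and for statistical estimation~\cite{DJWZ,SSG}.
Averaging local estimates once gives mean-square error $O(1/(mk)+1/k^2)$
under regularity conditions, and a subsampling correction reduces the second
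term to $1/k^3$~\cite{ZDW}. These results concern the recovery of the whole
vector. They do not determine the cost of a decision: a linear function of a
Gaussian mean, for example, is estimated optimally from one number per
agent. Lower bounds with a one-bit output are known for signal
detection~\cite{SVZ}, which is a different task.

We characterize the minimax error in the setting of~\cite{KNS}. With $k$
oracle calls and $B$ received bits per agent, a parameter of dimension $p$,
and smoothness $s$, it is of order
\begin{equation}\label{eq:main}
 \Big(\frac1{mk}+\frac{2^{-\Theta(B/p)}}{k^s}\Big)^{\sigma},
\end{equation}
where $\sigma=1$ for strongly convex and $\sigma=1/2$ for merely convex
problems. Theorem~\ref{thm} gives the precise conditions. There are no
logarithmic losses, and the constants depend on neither the dimensions nor
the network. The assumptions of~\cite{KNS} correspond to $s=1$. The rate
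$1/k$ is then attainable in the strongly convex case, but with at most $p$
bits per agent no number of agents improves it by more than a constant
factor. For $s>1$, decisions alone give a linear speedup up to
$m\asymp k^{s-1}$, and in high dimension no further.

Our upper bound removes the bias of a plug-in gradient by a Taylor expansion
evaluated at independent estimates. This idea comes from functional
estimation~\cite{Nem,KL} and is related to higher-order
orthogonality~\cite{MSZ,BJNW}. Here the parameter is defined implicitly and
derivatives are unavailable, so we use finite differences, as in bilevel
optimization~\cite{PY}. Applying costly corrections rarely and with large
weights follows the multilevel Monte Carlo principle; see~\cite{Asi}. Our
lower bound combines rejection sampling~\cite{HJMR} with a counting argument
of the kind used in distributed computing~\cite{KS}.

The paper proceeds as follows. Section~\ref{sec:problem} defines the problem
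and the communication model. Section~\ref{sec:alg} gives the assumptions and
the algorithm, whose basic properties are derived in
Section~\ref{sec:basic}. Section~\ref{sec:rate} proves the upper and lower
bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and Motivation}\label{sec:problem}
Agents $1,\dots,m$ communicate over a deterministic sequence of undirected
graphs $\mathcal G^t$. They wish to solve
\begin{equation}\label{eq:problem}
 \min_{x\in X}\ F(x)\triangleq\frac1m\sum_{i=1}^m f_i(x,\theta^*),\qquad
 X\triangleq\bigcap_{i=1}^mX_i\subset\Real^n,\qquad
 \theta^*\triangleq\argmin_{\theta\in\Real^p}h(\theta).
\end{equation}
We write $F^*$ for the optimal value and $x^*$ for a solution. Constraints
on $\theta$ are treated at the end of Section~\ref{sec:rate}.

\noindent(i) {\bf Local information.} Agent $i$ knows $X_i$. It can call
stochastic oracles for $\nabla_xf_i(x,\theta)$ and $\nabla h(\theta)$ at
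points of its choice.

\noindent(ii) {\bf Limited communication.} In a {\em $(k,B)$-scheme}, each
agent makes at most $k$ oracle calls and receives at most $B$ bits. Queries
and message contents may be fully adaptive. Computation, shared randomness
and the number of rounds are unrestricted. The schedule, meaning the ordered
list of sender--receiver pairs for the bits, may be random but may not
depend on oracle answers. This prevents free signalling through silence.

Agent $i$ outputs a point $\hat x_i\in X_i$. The {\em risk} of the scheme is
\[
 \max_i\E[\err(\hat x_i)],\qquad
 \err(x)\triangleq|F(x)-F^*|+\operatorname{dist}(x,X).
\]

\noindent{\bf Why plugging in is not enough:} An agent can estimate
$\theta^*$ to accuracy $k^{-1/2}$. Consensus on $x$ averages the resulting
gradient errors, which reduces their variance but leaves their bias. The
second term of~\eqref{eq:main} is the part of this bias that no scheme can
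remove.

\section{Assumptions and Algorithm}\label{sec:alg}
\begin{assumption}[Graphs and weights]\label{a:graph}
Each $\mathcal G^t$ is connected and has a doubly stochastic weight matrix
$(a_{ij}^t)$. Its entries are at least $\eta>0$ on the diagonal and on
edges, and are zero elsewhere.
\end{assumption}

\begin{assumption}[Oracles]\label{a:oracle}
Every call uses a fresh independent sample. Its answer is unbiased and has
mean-square error at most $\nu^2$.
\end{assumption}

\begin{assumption}[Feasibility sets]\label{a:sets}
Each $X_i$ is a closed convex subset of $\mathbb B=\{x:\|x\|\le D/2\}$. The
set $X$ contains a ball of radius $\delta$ with an unknown center $x^\circ$.
\end{assumption}

\begin{assumption}[Convexity]\label{a:convex}
Each $f_i(\cdot,\theta^*)$ is convex and differentiable, with gradient norm
at most $S$ on $\mathbb B$. The function $h$ is $\kappa$-strongly convex and
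$\|\theta^*\|\le D$.
\end{assumption}

Fix a real $s\ge1$ and put $r=\lceil s\rceil-1$. A map $\Phi$ on $\Real^p$
is {\em $s$-smooth} if it is $L$-Lipschitz, its derivatives
$\Phi^{(1)},\dots,\Phi^{(r)}$ have operator norms at most $L$, and
$\|\Phi^{(r)}(\theta)-\Phi^{(r)}(\theta')\|\le L\|\theta-\theta'\|^{s-r}$.
Then
\begin{equation}\label{eq:taylor}
 \Big\|\Phi(\theta+u)-\sum_{j=0}^r\frac1{j!}\Phi^{(j)}(\theta)[u,\dots,u]
 \Big\|\le L\|u\|^s .
\end{equation}

\begin{assumption}[Smoothness in the parameter]\label{a:smooth}
The maps $\nabla h$ and $\nabla_xf_i(x,\cdot)$, for all $i$ and $x\in X_i$,
are $s$-smooth.
\end{assumption}

For $s=1$ these are quantitative forms of the assumptions of~\cite{KNS},
with independent samples. We set $\sigma=1/2$ for this class, and $\sigma=1$
for the subclass in which $F$ is $\mu$-strongly convex on $\mathbb B$. The
agents know $m$, $\eta$ and the constants above. As these constants are only
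bounds, we take $D,L,S\ge2$, $\nu\ge1$, $\kappa\le1/2$ and $\delta,\mu\le1$.
Let $\Risk(k,B)$ be the infimum, over $(k,B)$-schemes, of the largest risk
in the class. Positive constants $c,C,C_1,C_2,k_0,k_1$ depend only on
$(s,D,L,S,\nu,\kappa,\delta,\mu)$, and $c,C$ may change from line to line.

The algorithm has a design parameter $q\in\{1,\dots,m\}$. The agents are
divided into {\em teams} of between $q$ and $2q-1$ members, who must be
mutually adjacent in every graph. For $q=1$ this is no restriction, and only
decisions will be sent. Put $N=\lfloor k/k_1\rfloor$ for a large constant
$k_1$, and $K=mN$. There are four steps.

\smallskip\noindent(i) {\bf Pilot step.} Each agent computes an estimate
$\vartheta_i$ of $\theta^*$, called its pilot. Later a team can, on request,
give its members {\em pooled gradients}, which are unbiased estimates of
$\nabla h(\vartheta_i)$. Both are constructed in Lemma~\ref{l:pilot}.

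\smallskip\noindent(ii) {\bf Correction step.} Given a point $x$, a pilot
$\vartheta$ and an integer budget $M$, this step returns an estimate $W$ of
$\nabla_xf_i(x,\theta^*)-\nabla_xf_i(x,\vartheta)$. If $s=1$ or $M=0$, set
$W=0$. Otherwise let $\rho=M^{-1/2}$, and let $c_0,\dots,c_r$ solve the
Vandermonde system $\sum_{a=0}^rc_aa^\ell=\mathbf 1\{\ell=1\}$,
$0\le\ell\le r$. For $\Phi=\nabla h$ or $\Phi=\nabla_xf_i(x,\cdot)$, let
$\widehat\Phi_M(\theta)$ be the average of $M$ fresh answers, and define
\[
 \widehat\Phi^{(j)}_{\tau,M}[u_1,\dots,u_j]
 =\frac{\prod_l\|u_l\|}{\tau^j}\sum_{a\in\{0,\dots,r\}^j}c_{a_1}\cdots c_{a_j}
 \,\widehat\Phi_M\Big(\vartheta+\tau\sum_{l=1}^ja_l\frac{u_l}{\|u_l\|}\Big),
\]
with value zero if some $u_l=0$. Let $\Solve(w)=y_M$, where $y_0=0$ and
\begin{equation}\label{eq:solve}
 y_{t+1}=y_t-\gamma_t\big(\widehat\Phi^{(1)}_{\tau_t,1}[y_t]-w\big),
 \qquad\Phi=\nabla h,
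\end{equation}
with $\gamma_t,\tau_t$ as in Lemma~\ref{l:solve}. For a random vector $U$,
let $T_j(\Phi,U)$ be $\widehat\Phi^{(j)}_{\rho,M}/j!$ evaluated at $j$
freshly generated independent copies of $U$. Starting from $U_1=0$, define
\begin{equation}\label{eq:corr}
 U_{\ell+1}=\Solve\Big(-G-\sum_{j=2}^rT_j(\nabla h,U_\ell)\Big),\quad
 1\le\ell\le r,\qquad
 W=\sum_{j=1}^rT_j\big(\nabla_xf_i(x,\cdot),U_{r+1}\big).
\end{equation}
Each occurrence of $G$ is a fresh unbiased estimate of
$\nabla h(\vartheta)$, specified next. The recursion has fixed depth, so it
uses at most $C$ copies of $G$ and $CM$ further calls.

\smallskip\noindent(iii) {\bf Gradient step.} Time is divided into blocks
$b=1,\dots,K$. In each block, agent $i$ draws
$I_i\sim\mathrm{Bernoulli}(1/m)$ and its team draws a common
$J\sim\mathrm{Bernoulli}(1/K)$, all independently. The agent forms
\begin{equation}\label{eq:g}
 g_i=mI_i\,\hat g_i+KJ\,W_i,
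\end{equation}
computing a term only if its coin equals one. Here $\hat g_i$ is one oracle
answer for $\nabla_xf_i(x_i,\vartheta_i)$ at the current decision $x_i$. It
is replaced by zero once $2N$ such calls have been made. If the team's coin
equalled one in $\omega$ earlier blocks, then $W_i$ is the correction at
$x_i$ with budget $M=\lfloor N/(1+\omega)^2\rfloor$. In it, $G$ is a pooled
gradient with budget $M$ if $\omega<\log_2q$, and otherwise the agent's own
average of $M$ answers. Teammates run~\eqref{eq:corr} in lockstep, so one
request for a pooled gradient serves them all.

\smallskip\noindent(iv) {\bf Consensus step.} Put $\chi=m^2/\eta^2$,
$\varepsilon=K^{-2}$, $R=\lceil m\chi\rceil$ and
$R'=\lceil\chi(1+D/\delta)^2\ln(1+mD^2/\varepsilon^2)\rceil$. Holding $g_i$
fixed, as in sliding methods~\cite{Lan}, the agents perform $R$ rounds of
the iteration of~\cite{NOP,KNS},
\begin{equation}\label{eq:cons}
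 x_i\leftarrow\Pi_{X_i}\Big(\sum_ja_{ij}^tx_j-\frac{\alpha_b}{R}\,g_i\Big),
\end{equation}
followed by $R'$ rounds with $g_i$ replaced by zero. They also perform $R'$
such rounds before the first block, starting from any $x_i\in X_i$. Every
transmitted decision is rounded to within $\varepsilon/(R+R')$.

The output $\hat x_i$ is a weighted average of the decisions of agent $i$ at
the starts of the blocks. For $\sigma=1/2$ we use $\alpha_b=K^{-1/2}$ and
equal weights. For $\sigma=1$ we use $\alpha_b=8/(\mu(b+1))$ and weights
proportional to $b$.

\section{Basic properties of the algorithm}\label{sec:basic}
Throughout this section Assumptions~\ref{a:graph}--\ref{a:smooth} hold and
$N\ge\max\{1,6\ln q\}$.

\subsection{Learning Relations}
We need high moments of the pilot error, although the noise has only two
moments. A selection rule of Nemirovski and Yudin~\cite{NY} provides them.
The integer $Q\ge1$ below will depend only on $s$.

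\begin{lemma}\label{l:median}
Suppose that $2Q+1$ independent points each have mean-square distance at
most $\epsilon^2$ from $\theta^*$. Without knowing $\theta^*$, one can
select one of them, $\vartheta$, with
$\E\|\vartheta-\theta^*\|^{2Q}\le C\epsilon^{2Q}$.
\end{lemma}
\begin{proof}
Around each point take the smallest ball that contains $Q+1$ of the points,
and select the point with the smallest ball. Let $\zeta$ be the median
distance to $\theta^*$. At least $Q+1$ points lie within $\zeta$ of
$\theta^*$. The selected ball therefore has radius at most $2\zeta$ and
contains one of them, so $\|\vartheta-\theta^*\|\le3\zeta$. By Markov's
inequality and independence,
$\Prob(\zeta>t\epsilon)\le2^{2Q+1}t^{-2Q-2}$. Integration gives the claim.
\end{proof}

The next lemma uses random quantization~\cite{QSGD} and coding with side
information~\cite{Davies}. Both can malfunction with small probability. The
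{\em ideal run} is the run in which these malfunctions, identified in the
proof, are suppressed.

\begin{lemma}[Pilots and pooled gradients]\label{l:pilot}
In the ideal run the following hold.

\noindent(a) With $CN$ calls each, the agents compute pilots such that
$\|\vartheta_i-\theta^*\|\le\Lambda_i/\sqrt{qN}$, where $\Lambda_i\ge1$ is
determined by the pilot step and $\E\Lambda_i^Q\le C$.

\noindent(b) For $1\le M\le N$, using $M$ fresh calls per member, a team
gives each member $i$ a vector $G$ such that, conditionally on the past,
$\E G=\nabla h(\vartheta_i)$ and $\E\|G\|^2\le C\Lambda_i^2/(qM)$.

\noindent For $q=1$ nothing is sent. Otherwise each agent receives at most
$C(p+q\log(mk))\log q$ bits in (a), and $C(p+q\log(mk))$ bits per request in
(b). If each team makes at most $C\log q$ requests, the actual and ideal
runs differ with probability at most $C/(mk)$.
\end{lemma}
\begin{proof}
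{\em Local pilots.} Run stochastic gradient descent on $h$ from the origin
with steps $\gamma_t=2/(\kappa(t+t_0))$, where $t_0=2L^2/\kappa^2$. As
in~\cite[Lemma~3]{KNS}, its mean-square error satisfies
\[
 u_{t+1}\le(1-2\kappa\gamma_t+L^2\gamma_t^2)u_t+\nu^2\gamma_t^2
 \le(1-\kappa\gamma_t)u_t+\nu^2\gamma_t^2 .
\]
Induction gives $u_t\le C/(t+t_0)$. Each agent applies Lemma~\ref{l:median}
to $2Q+1$ runs of length $N$. It obtains $\vartheta_i^0$ such that
$\Lambda_i^0=1+\sqrt N\|\vartheta_i^0-\theta^*\|$ has
$\E(\Lambda_i^0)^{2Q}\le C$. For $q=1$ we are done, with local averages in
(b). Now let $q\ge2$ and fix a team $\T$.

{\em A common starting point.} A designated leader rounds its pilot to the
nearest point $\theta^0$ of $(pN)^{-1/2}\mathbb Z^p$, moving it by at most
$1/(2\sqrt N)$. By comparison of volumes, a ball of radius $q/\sqrt N$
contains at most $(Cq)^p$ lattice points. The leader sends the value at
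$\theta^0$ of a shared uniformly random hash function with
$\lceil\log_2((Cq)^pm^2k)\rceil$ output bits. Each member looks for a
lattice point with this value within $q/\sqrt N$ of its own pilot, and tells
the team whether it found one. The probability of a false match anywhere in
the network is at most $1/(mk)$. The ideal run ignores false matches.

The team {\em fails} if some member does not find $\theta^0$. This requires
$\Lambda_i^0\ge q/2$ for some $i\in\T$, so it has probability at most
$Cq^{1-2Q}$. On failure, the members keep their local pilots, use local
averages in (b), and fill the scheduled team messages with zeros. We then
set $\Lambda_i=\sqrt q\,\Lambda_i^0$. The stated bounds on $\vartheta_i$ and
$G$ hold, and Cauchy--Schwarz gives
$\E[\Lambda_i^Q\mathbf 1_{\rm fail}]\le Cq^{Q/2}q^{1/2-Q}\le C$. From now on
suppose that the team does not fail.

{\em Pooling.} To quantize $u\in\Real^d$, let $\lambda$ be the least integer
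power of two that is at least $\max\{\|u\|,(m^2k)^{-1}\}$. Round each
coordinate at random, without bias, to an adjacent multiple of
$\lambda/\sqrt d$. The variance is at most
$\lambda^2/4\le\|u\|^2+(m^2k)^{-2}$. The resulting integers have absolute
sum at most $2d$, so $4d$ bits encode them in signed unary. If
$\|u\|\le2^{mk}$, then $C\log(mk)$ bits encode $\lambda$. Larger vectors
overflow and are replaced by zero, except in the ideal run.

At a common point $\theta$, member $i$ averages $M$ answers and divides by
$|\T|$, obtaining $u_i$. Split the coordinates into $|\T|$ slices of size at
most $\lceil p/|\T|\rceil$, one per member. Each member quantizes every
slice of $u_i$ and sends it to its owner. The owner quantizes the sum and
sends it to the team. This costs $C(p+q\log(mk))$ received bits per member
and gives a common unbiased estimate $G$. Both $\E\|\sum_iu_i\|^2$ and
$\sum_i\E\|u_i\|^2$ are at most $\|\nabla h(\theta)\|^2+\nu^2/(qM)$, so
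\begin{equation}\label{eq:pool}
 \E\|G\|^2\le4\|\nabla h(\theta)\|^2+C/(qM).
\end{equation}

{\em The team pilot.} Let $\gamma=\kappa/(4L^2)$ and
$t^*=\lceil\ln q/(\gamma\kappa)\rceil$. From $\theta^0$, the team takes the
steps $\theta\leftarrow\theta-\gamma G$ for $t=1,\dots,t^*$, with budgets
$M_t=\lceil N(1-\gamma\kappa)^{(t^*-t)/2}\rceil$. These sum to at most $CN$.
By~\eqref{eq:pool}, the mean-square error satisfies
$u_t\le(1-\gamma\kappa)u_{t-1}+C/(qM_t)$. Conditionally on the local pilots,
it ends at most at $\|\theta^0-\theta^*\|^2/q+C/(qN)$. The team applies
Lemma~\ref{l:median} to $2Q+1$ such runs, and all members adopt the result.
With $\Lambda_i=1+\sqrt{qN}\|\vartheta_i-\theta^*\|$, the moment bound for
the leader's local pilot gives (a), and~\eqref{eq:pool} gives (b).

Finally, at most $Cm^3$ vectors are quantized, each with second moment at
most $C$ in the ideal run. An overflow thus has probability at most
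$Cm^34^{-mk}\le C/(mk)$.
\end{proof}

Since $\err\le(S+1)D$ on $\mathbb B$, the risks of the two runs differ by at
most $C/(mk)$. We analyze the ideal run from now on.

\subsection{Bias Correction}
In the next three lemmas we condition on the past, so $\vartheta$ is fixed.
Derivatives are taken at $\vartheta$.

\begin{lemma}\label{l:fd}
For $1\le j\le r$ and fixed $u_1,\dots,u_j$, the estimate
$\widehat\Phi^{(j)}_{\tau,M}[u_1,\dots,u_j]$ of $\Phi^{(j)}[u_1,\dots,u_j]$
has bias at most $C_1\tau^{s-j}\prod_l\|u_l\|$ and variance at most
$C_1M^{-1}\tau^{-2j}\prod_l\|u_l\|^2$.
\end{lemma}
\begin{proof}
By homogeneity, take unit vectors. Applied to a polynomial of degree at most
$r$ in $a$, the weights $c_{a_1}\cdots c_{a_j}$ extract the coefficient of
$a_1\cdots a_j$. For the Taylor polynomial of
$\Phi(\vartheta+\tau\sum_la_lu_l)$, this coefficient is
$\tau^j\Phi^{(j)}[u_1,\dots,u_j]$. Each remainder is at most $L(jr\tau)^s$
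by~\eqref{eq:taylor}, and each of the $(r+1)^j$ independent averages has
variance at most $\nu^2/M$.
\end{proof}

\begin{lemma}\label{l:solve}
Let $s>1$ and $H=\nabla^2h(\vartheta)$. In~\eqref{eq:solve} take
$\gamma_t=s/(\kappa(t+t_1))$ and $\tau_t^2=4C_1\gamma_t/\kappa$, where
$t_1\ge1$ is a constant so large that $\gamma_0\le1/L$ and
$C_1\tau_0^{s-1}\le\kappa/2$. Then, for every fixed $w$,
\[
 \E\|\Solve(w)\|^2\le8\|w\|^2/\kappa^2,\qquad
 \|\E\Solve(w)-H^{-1}w\|\le C\rho^{s-1}\|w\|.
\]
\end{lemma}
\begin{proof}
We have $\kappa I\preceq H\preceq LI$. Put $\lambda=\kappa\gamma_t/2$. By
Lemma~\ref{l:fd}, given $y_t$, the mean of $y_{t+1}$ has norm at most
$(1-\lambda)\|y_t\|+2\lambda\|w\|/\kappa$, and its variance is at most
$\lambda\|y_t\|^2/2$. Convexity of the square gives
\[
 \E\|y_{t+1}\|^2\le(1-\lambda/2)\,\E\|y_t\|^2
 +(\lambda/2)\,8\|w\|^2/\kappa^2,
\]
which proves the first claim. Now let $d_t=\|\E y_t-H^{-1}w\|$, $u=t+t_1$
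and $\iota=(s-1)/2$. Taking means in~\eqref{eq:solve} and using the first
claim yields
\[
 d_{t+1}\le(1-s/u)\,d_t+Cu^{-1-\iota}\|w\|.
\]
Since $s>\iota$ and $(u+1)^{-\iota}\ge u^{-\iota}(1-\iota/u)$, induction
gives $d_t\le C(t+t_1)^{-\iota}\|w\|$.
\end{proof}

We write $a\lesssim b$ if $a\le C\Lambda_i^{d}\,b$ for an exponent $d$ that
depends only on $s$. Finitely many such exponents occur, and we take $Q$ to
be at least twice the largest.

\begin{lemma}\label{l:corr}
Let $M\ge1$ and $\Delta=\theta^*-\vartheta$. Suppose that
$\|\Delta\|\lesssim\beta$ and $\E\|G\|^2\lesssim\beta^2$ for some
$\beta\le\rho$. Then, for $x\in X_i$,
\[
 \E\|W\|^2\lesssim\beta^2,\qquad
 \|\nabla_xf_i(x,\vartheta)+\E W-\nabla_xf_i(x,\theta^*)\|
 \lesssim\beta\rho^{s-1}.
\]
\end{lemma}
\begin{proof}
For $s=1$ this is the Lipschitz property. For $s>1$ we show by induction
that
\begin{equation}\label{eq:ind}
 \E\|U_\ell\|^2\lesssim\beta^2,\qquad
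 \|\E U_\ell-\Delta\|\lesssim\beta(\rho^{\ell-1}+\rho^{s-1}).
\end{equation}
This holds for $U_1=0$. Assume it for $\ell$. By Lemma~\ref{l:fd}, given its
arguments $u_1,\dots,u_j$, the vector $T_j=T_j(\Phi,U_\ell)$ has second
moment at most $C\rho^{2-2j}\prod_l\|u_l\|^2$. The arguments are
independent, so $\E\|T_j\|^2\lesssim\rho^{2-2j}\beta^{2j}\le\beta^2$.
Independence and multilinearity also show that $j!\,\E T_j$ differs from
$\Phi^{(j)}[\E U_\ell,\dots,\E U_\ell]$ by
$\lesssim\rho^{s-j}\beta^j\le\beta\rho^{s-1}$. Replacing the arguments by
$\Delta$ one at a time gives
\begin{equation}\label{eq:Tj}
 \Big\|\E T_j-\frac1{j!}\Phi^{(j)}[\Delta,\dots,\Delta]\Big\|
 \lesssim\beta(\rho^{j+\ell-2}+\rho^{s-1}).
\end{equation}
Let $w$ be the argument of $\Solve$ in~\eqref{eq:corr}. Then
$\E\|w\|^2\lesssim\beta^2$. Expand $\nabla h(\vartheta+\Delta)=0$
by~\eqref{eq:taylor} and apply~\eqref{eq:Tj} for $j\ge2$. This gives
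$\|\E w-H\Delta\|\lesssim\beta(\rho^\ell+\rho^{s-1})$. Lemma~\ref{l:solve},
applied conditionally on $w$, now proves~\eqref{eq:ind} for $\ell+1$.

For $\ell=r+1\ge s$, the right side of~\eqref{eq:Tj} is at most
$2\beta\rho^{s-1}$ for every $j\ge1$. Summing over $j$ with
$\Phi=\nabla_xf_i(x,\cdot)$ and using~\eqref{eq:taylor} completes the proof.
\end{proof}

The next lemma shows that the network simulates $K=mN$ calls to a nearly
unbiased oracle for the true objective. Let $\mathcal F_b$ be the history
before block $b$. A bar denotes an average over the agents.

\begin{lemma}\label{l:oracle}
Each agent makes at most $CN$ calls in total. In every block, with
$e_i=\E[g_i\mid\mathcal F_b]-\nabla_xf_i(x_i,\theta^*)$,
\[
 \E\|e_i\|^2\le\frac{C}{qN^s},\qquad \E\|g_i\|^2\le Cm,\qquad
 \E\|\bar g\|^2\le C .
\]
\end{lemma}
\begin{proof}
The count follows from $\sum_\omega(1+\omega)^{-2}<\infty$. If $M\ge1$, then
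$\rho^2\le2(1+\omega)^2/N$, and Lemma~\ref{l:pilot} allows us to apply
Lemma~\ref{l:corr} with $\beta^2=\rho^2\min\{1,2^\omega/q\}$. Let $A$ be the
event that the agent has used its $2N$ calls for $\hat g_i$. Since
$\|\nabla_xf_i(x_i,\vartheta_i)\|\lesssim1$, we obtain
\[
 \|e_i\|^2\lesssim\frac{2^\omega(1+\omega)^{2s}}{qN^s}+\mathbf 1_A,\qquad
 \E[\|W_i\|^2\mid\mathcal F_b]\lesssim\frac{2^\omega(1+\omega)^2}{qN}.
\]
These bounds also hold if $M=0$, since then $W_i=0$, $(1+\omega)^2>N$ and
$\|\vartheta_i-\theta^*\|^2\lesssim1/q$. The coins are independent of
$\Lambda_i$. The count $\omega$ is binomial with mean at most one, so
$\E t^\omega\le e^{t-1}$ for $t\ge1$. Chernoff's bound gives
$\Prob(A)\le e^{-N/3}\le C/(qN^s)$, because $N\ge6\ln q$. This proves the
first estimate and shows that $\E\|W_i\|^2\le C/(qN)$. The second estimate
follows from $\E\|g_i\|^2\le2m\E\|\hat g_i\|^2+2K\E\|W_i\|^2$.

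The conditional mean of $\bar g$ has norm at most $S+\|\bar e\|$. Given
$\mathcal F_b$, the vectors $mI_i\hat g_i$ and the team sums
$KJ\sum_{i\in\T}W_i$ are independent. Their second moments add up to at most
$Cm^2+\sum_\T CK|\T|^2/(qN)\le Cm^2$. Dividing by $m^2$ bounds the expected
conditional variance of $\bar g$.
\end{proof}

\subsection{Averages and Constraint Sets}
For $\bx=(x_1,\dots,x_m)$ let $V(\bx,x)=\frac1m\sum_i\|x_i-x\|^2$ and
$d=\max_{i,j}\|x_i-x_j\|$. We recall two facts. First, as in~\cite{KNS}, the
averages $v_i=\sum_ja_{ij}x_j$ satisfy
\begin{equation}\label{eq:mix}
 V(\mathbf v,x)=V(\bx,x)-\frac1{2m}\sum_{i,j,l}a_{ij}a_{il}\|x_j-x_l\|^2
 \le V(\bx,x)-d^2/\chi .
\end{equation}
Indeed, each edge has total weight at least $\eta^2/m$ in the subtracted
term, and Cauchy--Schwarz applies along a path between two farthest points.
Second, as in~\cite{GPR,NOP}, if $x_i\in X_i$ for all $i$, then
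\begin{equation}\label{eq:reg}
 \min_{z\in X}V(\bx,z)\le(1+D/\delta)^2d^2 .
\end{equation}
For $d>0$ take $z=(\delta x_1+dx^\circ)/(\delta+d)$. For each $i$ this is a
convex combination of $x_i$ and $x^\circ+\delta(x_1-x_i)/d\in X$. Hence
$z\in X$, and $\|z-x_1\|\le dD/\delta$.

These facts imply that a block acts like one centralized gradient step.

\begin{lemma}\label{l:block}
There are $\mathcal F_b$-measurable points $z_b\in X$ within $2\varepsilon$
of every decision at the start of block $b$, such that, with
$\Gamma^2=\frac1m\sum_i\|g_i\|^2$,
\[
 \|z_{b+1}-x^*\|^2\le\|z_b-x^*\|^2-2\alpha_b\bar g^T(z_b-x^*)
 +6\alpha_b^2(\|\bar g\|^2+\Gamma^2/m)+C\varepsilon .
\]
\end{lemma}
\begin{proof}
For fixed $g_i$, the update~\eqref{eq:cons} is nonexpansive in the norm
$\max_i\|x_i\|$. Rounding therefore changes the result of a block by at most
$\varepsilon$. We analyze the unrounded block started from the actual
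decisions.

In a round with zero gradients,~\eqref{eq:mix} shows that $V(\cdot,x)$ does
not increase for any $x\in X$. By~\eqref{eq:reg}, $\min_{z\in X}V(\cdot,z)$
contracts by the factor $1-\chi^{-1}(1+D/\delta)^{-2}$. After $R'$ such
rounds, all decisions are within $\varepsilon$ of the minimizing $z$. This
defines $z_1$ and each $z_{b+1}$.

Let $\bx^0,\dots,\bx^R$ be the states in the first $R$ rounds, and write
$\alpha=\alpha_b$. Since $\|v_i-\bar x^t\|\le d$, for $x\in X$ we have
\begin{align*}
 V(\bx^{t+1},x)&\le V(\bx^t,x)-\frac{d^2}{\chi}+\frac{2\alpha\Gamma d}{R}
 -\frac{2\alpha}R\bar g^T(\bar x^t-x)+\frac{\alpha^2\Gamma^2}{R^2}\\
 &\le V(\bx^t,x)-\frac{2\alpha}R\bar g^T(\bar x^t-x)
 +\frac{2\alpha^2\Gamma^2}{mR},
\end{align*}
where we maximized over $d$ and used $R\ge m\chi$. Let
$P^2=\max_{t\le R}V(\bx^t,z_b)$, so that $\|\bar x^t-z_b\|\le P$. Summing
with $x=z_b$ gives
$P^2\le4\varepsilon^2+2\alpha\|\bar g\|P+2\alpha^2\Gamma^2/m$. Hence
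$P^2\le8\varepsilon^2+4\alpha^2(\|\bar g\|^2+\Gamma^2/m)$. Summing with
$x=x^*$ gives
\[
 V(\bx^R,x^*)\le V(\bx^0,x^*)-2\alpha\bar g^T(z_b-x^*)
 +\alpha^2\|\bar g\|^2+P^2+2\alpha^2\Gamma^2/m .
\]
Finally, $V(\bx^0,x^*)\le\|z_b-x^*\|^2+4D\varepsilon$ and
$\|z_{b+1}-x^*\|^2\le V(\bx^R,x^*)+2D\varepsilon$.
\end{proof}

\section{Optimal rate of convergence}\label{sec:rate}
\subsection{Upper Bounds}
\begin{proposition}[Risk of the algorithm]\label{p:upper}
Let Assumptions~\ref{a:graph}--\ref{a:smooth} hold and let
$k\ge k_0(1+\ln q)$. The algorithm is a $(k,B_1+C_2\,p\log_2q)$-scheme,
where $B_1$ is bounded by a polynomial in $m,k,n,1/\eta$ and does not depend
on $p$ or $q$. Its risk is at most
\[
 C\Big(\frac1{mk}+\frac1{qk^s}\Big)^\sigma .
\]
\end{proposition}
\begin{proof}
Choose $k_1$ so that Lemma~\ref{l:oracle} gives at most $k$ calls, and then
$k_0$ so that $N\ge\max\{1,6\ln q\}$. There are at most $(K+1)(R+R')$
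consensus rounds, with messages of $Cn\log(nmk/\eta)$ bits. Each team
requests at most $C\log q$ pooled gradients. Lemma~\ref{l:pilot} now gives
the bit count.

Let $u_b=\E\|z_b-x^*\|^2$ and $F_b=\E F(z_b)-F^*$. Convexity and
$\|x_i-z_b\|\le2\varepsilon$ imply
\[
 \E[\bar g\mid\mathcal F_b]^T(z_b-x^*)\ge F(z_b)-F^*-4S\varepsilon
 -\|\bar e\|\,\|z_b-x^*\| .
\]
Lemmas~\ref{l:oracle} and~\ref{l:block} therefore give
\begin{equation}\label{eq:sgd}
 u_{b+1}\le u_b-2\alpha_bF_b+2\alpha_b\E[\|\bar e\|\,\|z_b-x^*\|]
 +C\alpha_b^2+C\varepsilon .
\end{equation}
For $\sigma=1/2$, summation and $\|z_b-x^*\|\le D$ yield
$\frac1K\sum_bF_b\le C(K^{-1/2}+(qN^s)^{-1/2})$.

For $\sigma=1$, use $F_b\ge\mu u_b/2$ and
$2\|\bar e\|\|z_b-x^*\|\le\frac\mu4\|z_b-x^*\|^2+\frac4\mu\|\bar e\|^2$
in~\eqref{eq:sgd}. Multiplying by $b/\alpha_b$ gives
\[
 bF_b\le\frac\mu8\big(b(b-1)u_b-b(b+1)u_{b+1}\big)+\frac{Cb}{qN^s}+C .
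\]
The sum telescopes, so the weighted average of the $F_b$ is at most
$C(1/K+1/(qN^s))$.

In both cases $\hat x_i$ is within $2\varepsilon$ of the corresponding
average of the $z_b$, which lies in $X$. Convexity of $F$ and $N\ge ck$
complete the proof.
\end{proof}

Proposition~\ref{p:upper} uses many rounds per sample. With smoothness in
$x$ we can instead follow the timing of~\cite{KNS}, with one sample and one
real-valued message per step and no horizon. We use the following case
of~\cite[Proposition~2]{SLB}. Let $\varphi$ be convex, with $1$-Lipschitz
gradient and minimizer $\by^*$. Run the accelerated gradient method from
zero, with unit step, momentum $(t-1)/(t+2)$ and gradient errors
$\mathbf e_t$. Then
\begin{equation}\label{eq:slb}
 \varphi(\by_t)-\varphi(\by^*)\le\frac2{(t+1)^2}
 \Big(\|\by^*\|+2\sum_{j\le t}j\|\mathbf e_j\|\Big)^2 .
\end{equation}

\begin{proposition}[One sample and one message per step]\label{p:any}
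Let Assumptions~\ref{a:graph}--\ref{a:smooth} hold, let $F$ be
$\mu$-strongly convex, and let each $\nabla_xf_i(\cdot,\theta^*)$ be
$L$-Lipschitz. There is a method in which, at each step, every agent makes
at most one oracle call and sends at most one vector in $\Real^n$ to its
neighbors, and whose decisions $x_i^k\in X_i$ satisfy, for all $k\ge1$,
\[
 \frac1m\sum_{i=1}^m\E\|x_i^k-x^*\|^2\le
 C\Big(\frac1{mk}+\frac1{k^s}+\frac{m\chi^2\ln^2(2k)}{k^2}\Big).
\]
\end{proposition}
\begin{proof}
With $\alpha=\mu/L^2$, the map $x\mapsto\Pi_X(x-\alpha\nabla F(x))$
contracts on $X$ by the factor $\lambda=1-\mu^2/(2L^2)$. In epoch $b\ge0$,
put $N=N_b=\lceil\lambda^{-b/(2s)}\rceil$. Each agent computes a fresh pilot
with $q=1$. It lets $g_i$ be the average of $N$ answers at
$(x_i,\vartheta_i)$ plus a correction with $M=N$. By Lemmas~\ref{l:pilot}
and~\ref{l:corr}, given the earlier epochs, the $g_i$ are independent
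estimates of $\nabla_xf_i(x_i,\theta^*)$ with bias at most $CN^{-s/2}$ and
variance at most $C/N$. Let $u_i=x_i-\alpha g_i$ and
$z=z_{b+1}=\Pi_X(\bar u)$.

The agents approximate $z$ through a dual problem. Give $(\Real^n)^m$ the
inner product $\frac1m\sum_ix_i^Ty_i$, and on the subspace $\sum_iy_i=0$
define
\[
 \varphi(\by)=\max_{\bx\in X_1\times\dots\times X_m}
 \big\{\langle\by,\bx\rangle-\tfrac12\|\bx-\mathbf u\|^2\big\}.
\]
The maximizer is $x_i(\by)=\Pi_{X_i}(u_i+y_i)$. The gradient
$(x_i(\by)-\bar x(\by))_i$ is $1$-Lipschitz. Since $X$ has interior,
$\bar u-z=\frac1m\sum_iw_i$ with $w_i$ normal to $X_i$ at $z$. Normality
gives $\delta\|w_i\|\le w_i^T(z-x^\circ)$, so
$\frac1m\sum_i\|w_i\|\le D\|\bar u-z\|/\delta$. The point $y_i^*=z+w_i-u_i$
lies in the subspace and has $x_i(\by^*)=z$. It therefore minimizes
$\varphi$, and $\E\|\by^*\|^2\le Cm$. Strong concavity of the maximized
function gives $\varphi(\by)-\varphi(\by^*)\ge V(\bx(\by),z)/2$.

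Let $\ell=\lceil4\chi\ln(2N)\rceil$. The agents take $\lfloor N/\ell\rfloor$
accelerated steps, each time approximating the mean $\bar x(\by)$ by $\ell$
averaging rounds. Double stochasticity keeps the iterates in the subspace,
and~\eqref{eq:mix} bounds each gradient error by $D/N^2$. The new decisions
are $\bx(\by)$ at the last iterate. By~\eqref{eq:slb}, which also holds for
$t=0$, they satisfy $\E V(\bx,z_{b+1})\le Cm\ell^2/N^2$.

Put $\epsilon_b=(mN_b)^{-1/2}+N_b^{-s/2}+\sqrt m\,\chi\ln(2N_b)/N_b$ and
$d_b=(\E\|z_b-x^*\|^2)^{1/2}$, with any $z_0\in X$. The estimates above give
$d_{b+1}\le\lambda d_b+C\epsilon_b$ and $d_0\le C\epsilon_0$. Since
$\epsilon_{b-j}\le C\lambda^{-j/2}\epsilon_b$, it follows that
$d_b\le C\epsilon_b$. Epoch $b$ takes between $N_b$ and $CN_b$ steps, during
which the agents report their decisions from its start. Hence $N_b\asymp k$
at step $k$, and the claim follows.
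\end{proof}

\subsection{Lower Bounds}
Let $p\ge\max\{4,\log_2(mk)\}$ and let $B\ge0$ be an integer. Put
\begin{equation}\label{eq:pack}
 V_0=2^{15}m^3k\,e^p4^B,\qquad
 \epsilon=V_0^{-1/(p-2)}\ge V_0^{-2/p}\ge c\,2^{-4B/p}.
\end{equation}
A maximal $\epsilon$-separated subset of the unit ball of $\Real^{p-2}$ has
at least $V_0$ points. Lift it to the unit hemisphere in $\Real^{p-1}$ and
append a zero coordinate. This gives an $\epsilon$-separated set
$\V\subset\Real^p$ of unit vectors with $v_p=0$ and $|\V|\ge V_0$. Let $P_v$
be the Gaussian law with mean $\sqrt p\,v$ and identity covariance, and let
$\ell_v=dP_v/dP_0$. Then $\E_0\ell_v^2=\E_v\ell_v=e^p$.

The key step is that a single, publicly known bit of $v$ can be too
expensive to compute.

\begin{lemma}\label{l:bit}
There is a function $\phi:\V\to\{\pm1\}$ with the following property. Let
$v$ be uniform on $\V$, and let the agents observe $Y_i\sim P_v$,
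independently given $v$. In any scheme in which each agent receives at most
$B$ bits, agent $1$ guesses $\phi(v)$ wrongly with probability at least
$1/4$. The scheme may depend on $\phi$.
\end{lemma}
\begin{proof}
We first replace the observations by indices into short tables. Let
$\lambda=16me^p$ and $Z=\lceil32m\lambda\rceil\le513m^2e^p$. For each agent
draw a table of $Z$ independent pairs $(Y_{ij},\xi_{ij})$, with
$Y_{ij}\sim P_0$ and $\xi_{ij}$ independent and uniform on $[0,1]$. Let
$j_i(v)$ be the first index $j$ with
$\lambda\xi_{ij}\le\ell_v(Y_{ij})\le\lambda$, or $1$ if there is none.

An accepted point has the law $P_v$ conditioned on $\ell_v\le\lambda$, and
$P_v(\ell_v>\lambda)\le1/(16m)$ by Markov's inequality. Each pair is
accepted with probability at least $1/(2\lambda)$, so none is accepted with
probability at most $2\lambda/Z\le1/(16m)$. Thus, for each $v$, the law of
$(Y_{i,j_i(v)})_{i\le m}$ is within $1/8$ of $P_v^{\otimes m}$ in total
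variation.

Let $\mathcal A$ be the set of maps $\{1,\dots,Z\}^m\to\{\pm1\}$ that agent
$1$ can compute in a deterministic scheme in which agent $i$ holds the $i$th
index and receives at most $B$ bits. There are at most $(m^2+1)^{mB}$
schedules. The output, and each of the at most $mB$ transmitted bits, is a
Boolean function of one index and at most $B$ received bits. Hence
\[
 \ln|\mathcal A|\le mB\ln(m^2+1)+(mB+1)Z2^B\ln2\le mZ4^B\le|\V|/32 .
\]

Now take any $\phi$ and any scheme with output $\hat\phi\in\{\pm1\}$, and
run it on the simulated observations. Once the tables and the randomness of
the scheme are fixed, its output is a member of $\mathcal A$ evaluated at
the indices. Therefore
\[
 \frac1{|\V|}\sum_v\phi(v)\,\E_v\hat\phi\le\frac14+
 \E_{\rm tables}\max_{A\in\mathcal A}\frac1{|\V|}
 \sum_v\phi(v)A\big(j_1(v),\dots,j_m(v)\big).
\]
The right side does not depend on the scheme. Average it over independent
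uniform signs $\phi(v)$. By the maximal inequality for sub-Gaussian
variables, its last term has mean at most
$\sqrt{2\ln|\mathcal A|/|\V|}\le1/4$. For some $\phi$ the right side is thus
at most $1/2$, which proves the claim.
\end{proof}

\begin{proposition}[Lower bound for all schemes]\label{p:lower}
Let $p\ge\max\{4,\log_2(mk)\}$. For every $n\ge1$, every $B\ge0$ and every
graph sequence,
\[
 \Risk(k,B)\ge c\Big(\frac1{mk}+\frac{2^{-8sB/p}}{k^s}\Big)^\sigma .
\]
This holds even if the objectives and sets are identical and known to all
agents, and in addition either (i) $h$ is quadratic, or (ii) the objectives
are affine in $\theta$.
\end{proposition}
\begin{proof}
Let each $X_i$ be the unit ball, and let $x_{(1)}$ be the first coordinate
of $x$. For a known function $\Psi$, take
\[
 f_i(x,\theta)=-\Psi(\theta)x_{(1)}\quad(\sigma=\tfrac12),\qquad
 f_i(x,\theta)=\tfrac12\|x\|^2-\Psi(\theta)x_{(1)}\quad(\sigma=1),
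\]
with exact oracles. Suppose that $\Psi(\theta^*)=\phi\zeta$, where
$\phi=\pm1$ and $0<\zeta\le1$. If $\phi x_{(1)}\le0$, then
$\err(x)\ge\zeta^{2\sigma}/2$. So the worst-case risk is at least
$\zeta^{2\sigma}/8$ whenever every guess of $\phi$ is wrong with probability
at least $1/4$, on average over a family of instances.

For the first term, take $\Psi(\theta)=\theta_p$ and
$h(\theta)=\frac12\|\theta-\phi\zeta e_p\|^2$, where $e_p$ is the last
coordinate vector and $\zeta=1/(2\sqrt{mk})$. Add standard Gaussian noise to
the last coordinate of $\nabla h$. The laws of all $mk$ samples for
$\phi=\pm1$ have Kullback--Leibler divergence $1/2$. By Pinsker's
inequality, the error probability is at least $1/4$.

For the second term, add Gaussian noise with covariance $I/p$ to $\nabla h$.
For $v\in\V$ put $\theta^v=v/\sqrt k$ and
$h_v(\theta)=\frac12\|\theta-\theta^v\|^2$. Wherever it is made, a call to
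$\nabla h_v$ amounts to a Gaussian sample with mean $\theta^v$. The $k$
samples of agent $i$ are equivalent to their mean multiplied by $\sqrt{pk}$,
which is $Y_i\sim P_v$, together with independent residuals whose law does
not depend on $v$. We treat the residuals as private randomness.

Let $\tau=\epsilon/(2\sqrt k)$, so that the open balls of radius $\tau$
around the points $\theta^v$ are disjoint. Let $\psi(u)$ be a fixed smooth
function of $\|u\|^2$, equal to $1$ for $\|u\|\le1/2$ and to $0$ for
$\|u\|\ge3/4$. The operator norms of its derivatives are bounded
independently of $p$. Let $c'>0$ be a small constant depending on $s$, and
put $\zeta=c'\tau^s$.

{\em Case (i).} Take $h=h_v$ and, with $\phi$ from Lemma~\ref{l:bit},
\[
 \Psi(\theta)=\zeta\sum_{u\in\V}\phi(u)\,
 \psi\big((\theta-\theta^u)/\tau\big).
\]
We have $\|\Psi^{(j)}\|\le Cc'\tau^{s-j}$ for $0\le j\le r+1$. Hence the
increment of $\Psi^{(r)}$ over a distance $t$ is at most
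$Cc'\min\{\tau^{s-r},\tau^{s-r-1}t\}\le Cc't^{s-r}$, and $\Psi$ is
$s$-smooth for small $c'$. Since $\Psi(\theta^*)=\phi(v)\zeta$,
Lemma~\ref{l:bit} gives error probability at least $1/4$.

{\em Case (ii).} Take $\Psi(\theta)=\theta_p$ and, for independent uniform
$v\in\V$ and $\phi\in\{\pm1\}$,
\[
 h(\theta)=h_v(\theta)-\phi\zeta\,\theta_p\,
 \psi\big((\theta-\theta^v)/\tau\big).
\]
The gradient of the perturbation is $\pm c'\tau^s$ times a fixed smooth,
compactly supported map of $(\theta-\theta^v)/\tau$. As in case (i), for
small $c'$ the map $\nabla h$ is $s$-smooth and $h$ is $\frac12$-strongly
convex. Its minimizer is $\theta^v+\phi\zeta e_p$, because $\zeta<\tau/2$.

Run the scheme on the unperturbed function $h_v$. Given $Y_i$ and all
randomness, the learning queries of agent $i$ are determined by the bits it
receives. They therefore lie in a set of at most $k2^B$ points that depends
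only on $Y_i$ and the randomness. Let $E_v$ be the event that this set meets
the open ball of radius $\tau$ around $\theta^v$. Disjointness gives
$\sum_vP_0(E_v)\le k2^B$, and Cauchy--Schwarz gives
$P_v(E_v)\le(e^pP_0(E_v))^{1/2}$. Consequently,
\[
 \frac1{|\V|}\sum_vP_v(E_v)\le\Big(\frac{e^pk2^B}{|\V|}\Big)^{1/2}
 \le\frac1{2m}.
\]
With probability at least $1/2$, no agent queries $\nabla h$ in this ball.
The runs for $\phi=1$ and $\phi=-1$ with the same noise then coincide, so
the error probability is again at least $1/4$.

In both cases $\zeta^2\ge c\,2^{-8sB/p}k^{-s}$ by~\eqref{eq:pack}. Taking
the larger of the bounds for the two terms completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}[Minimax rate]\label{thm}
Let Assumptions~\ref{a:graph}--\ref{a:smooth} hold, with $k\ge k_0$ and
$p\ge\max\{4,\log_2(mk)\}$. There is a number $B_0$, bounded by a polynomial
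in $m,k,n,1/\eta$ and independent of $p$, such that the following hold.

\noindent(a) On every graph sequence, for $B_0\le B\le p$,
\[
 c\Big(\frac1{mk}+\frac1{k^s}\Big)^\sigma\le\Risk(k,B)\le
 C\Big(\frac1{mk}+\frac1{k^s}\Big)^\sigma .
\]
The upper bound holds for every $p$ and every $B\ge B_0$, and is attained by
sending only rounded decisions.

\noindent(b) On the complete graph, for $k\ge k_0(1+\ln m)$ and every
$B\ge B_0$,
\[
 c\Big(\frac1{mk}+\frac{2^{-8sB/p}}{k^s}\Big)^\sigma\le\Risk(k,B)\le
 C\Big(\frac1{mk}+\frac{2^{-cB/p}}{k^s}\Big)^\sigma .
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition~\ref{p:lower}. Let $B_0=2B_1$ and
apply Proposition~\ref{p:upper}, with $q=1$ in (a) and
$q=\min\{m,\lfloor2^{B/(2C_2p)}\rfloor\}$ in (b).
\end{proof}

\noindent{\bf Special cases:} We record three consequences.

\noindent(i) {\bf The cost of a linear speedup.} Even unlimited
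communication leaves a risk of order $(mk)^{-\sigma}$. If $m\le k^{s-1}$,
this order is attained with $B_0$ bits, however large $p$ is. If
$m>k^{s-1}$, then in the setting of Theorem~\ref{thm}(b) it is attained with
$B_0+Cp\log(m/k^{s-1})$ bits. Conversely, a risk of at most
$C'(mk)^{-\sigma}$ requires
\[
 B\ge\frac p{8s}\log_2\frac m{k^{s-1}}-C''p,
\]
where $C''$ depends on $C'$ and the class, even for a scalar decision.

\noindent(ii) {\bf The setting of~\cite{KNS}.} Let $s=1$, and let $h$ be
minimized over a known closed convex set $\Theta$. With $q=1$ there are no
corrections, and the local pilot recursion in Lemma~\ref{l:pilot} holds for
projected steps started at $\Pi_\Theta(0)$. Hence Theorem~\ref{thm}(a) and
Proposition~\ref{p:any} remain valid for this larger class. For strongly
convex problems, the $O(1/k)$ rate asked for in~\cite{KNS} is thus
attainable with private constraints on time-varying graphs. For $B\le p$ it
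is optimal whatever the number of agents.

\noindent(iii) {\bf Constraints on the parameter.} For general $\Theta$,
higher smoothness does not help. With $\V$, $\phi$, $\theta^v$ and $\tau$ as
above, take $h=h_v$ and $\Psi(\theta)=\theta_p$. Let $\Theta$ be the convex
hull of the points $w^u=(\theta^u+\phi(u)\tau e_p)/2$, $u\in\V$. For
$u\ne v$,
\[
 (\theta^v-w^v)^T(w^u-w^v)
 =-\frac{\|u-v\|^2}{8k}+\frac{\tau^2}4\big(1-\phi(u)\phi(v)\big)\le0 .
\]
Thus $\theta^*=\Pi_\Theta(\theta^v)=w^v$ and $\Psi(\theta^*)=\phi(v)\tau/2$.
Lemma~\ref{l:bit} gives the lower bound for $s=1$, although every function
involved has degree at most two.

\section{Concluding Remarks}\label{sec:concl}
When a network learns its model while it optimizes, the need to share the
model is governed by the ratio $m/k^{s-1}$. If this ratio is bounded, local
bias correction and the exchange of decisions match a central planner up to
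a constant factor. If it is large, some agent must receive order
$p\log(m/k^{s-1})$ bits in the worst case, and on a complete graph this is
enough, apart from an overhead independent of $p$.

Several questions remain. The constants in the two exponents of
Theorem~\ref{thm}(b) differ. The overhead $B_0$ is a large polynomial that
we have not optimized, and we do not determine the risk below it. For $q>1$
our algorithm needs mutually adjacent teammates and decodes a hash by
exhaustive search, so the tradeoff for $B\gg p$ on sparse graphs, or with
efficient computation, is not settled here. Finally, as in~\cite{KNS}, all
agents sample the same learning problem. Agent-specific learning problems
would need a different analysis.

\end{document}
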